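\documentclass[submission]{eptcs}
\providecommand{\event}{}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{Games with public and private certainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Games with Public and Private Certainty}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
When several players with private signals try to reach a target in a finite
stochastic game, their optimal probability of success cannot in general be
approximated by an algorithm. We ask what kind of certainty about the state
removes this obstacle.

If every move has some chance, however small, of making the new state evident
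to all players at once, then the optimal probability is attained and can be
computed to any precision. In contrast, suppose that in every round each of two
players is privately told the \emph{entire history}, independently, with any
fixed rational probability $p<1$. Then it is undecidable whether the optimal
probability is~$1$ or at most a fixed $\eps\in(0,1)$. For two or more players
and memoryless schemes that disclose just the current state to a random set of
players, we prove a dichotomy: reachability values are computable if, and only
if, with positive probability it is common knowledge that everybody was
informed. For parity and mean-payoff objectives, public certainty still yields
optimal strategies and convergent upper bounds, but not computable values.
\end{abstract}

\section{Introduction}

The components of a distributed system have to pursue a common goal on the basis
of different observations. Whether they can do so is undecidable against an
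adversarial environment~\cite{PR90}. If the environment is random, one obtains a
decentralised partially observable Markov decision process
(Dec-POMDP)~\cite{BGIZ02}, and one may settle for approximating the optimal
probability of success. Over an unbounded horizon this is also impossible, even
for a single component~\cite{CL89,MHC03}.

Berwanger and Mathew~\cite{BM14} trace the undecidability of coordination to
uncertainty that never ends. They show that synthesis for observable
$\omega$-regular conditions is solvable if, along every play, the state becomes
evident to all players infinitely often. In~\cite{BM17} they extend this to
recurring common knowledge of the state, and they characterise that condition in
terms of recurring mutual knowledge. Their method rests on a pumping argument:
if certainty recurs on \emph{every} play, then it recurs within a bounded number
of rounds. This excludes the most familiar source of recurring certainty, a
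monitor that reports the state over lossy links. Such reports arrive infinitely
often with probability one, but the gaps between them are unbounded.

For a single player, randomly timed certainty is by now well understood. Belly
et al.~\cite{BFGHPV25} introduced \emph{strongly revealing} POMDPs, where each
move may disclose its target state, and decided almost-sure winning for parity
objectives. Asadi, Chatterjee, Lurie and Saona~\cite{ACLS25} showed how to
approximate parity values in these models, and Asadi, Chatterjee and
Lurie~\cite{ACL26} did so for long-run averages. With several players, a report
may reach one player and miss another. It is tempting to think that this cannot
matter for approximation. Long gaps are exponentially rare, so that after a short
delay everybody is almost sure that everybody knows what happened.

In this paper we show that it does matter, and that the dividing line is common
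knowledge. We prove the following about the optimal probability of reaching a
target, which we call the value.
\begin{enumerate}
\item[$\bullet$] If every move has a positive probability of making the new state
evident to all players, then the value is attained and computable
(Theorem~\ref{thm:public}).
\item[$\bullet$] If each of $n\ge2$ players is told the entire history in every
round, independently with a fixed rational probability $p<1$, then it is
undecidable whether the value is $1$ or at most $\eps$. The same holds for every
memoryless disclosure scheme under which it is never common knowledge that
somebody was informed (Theorem~\ref{thm:private}).
\item[$\bullet$] Fix a memoryless scheme that discloses the current state, but not
the private signals, to a random subset of $n\ge2$ players. The values of games
played under this scheme are computable if, and only if, with positive
probability it is common knowledge that everybody was informed
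(Theorem~\ref{thm:dichotomy}).
\end{enumerate}
Thus a public report of the state in one round out of a hundred makes planning
possible, whereas private reports of everything in ninety-nine rounds out of a
hundred do not. No fixed finite order of mutual knowledge can take the place of
common knowledge. We also determine how far the positive result extends. Under
public certainty, parity and mean-payoff games have optimal strategies and their
values can be approached from above, but, unlike in the one-player case, they are
not computable (Theorem~\ref{thm:limit}).

Towards the positive results, we restart the strategies whenever the state is
announced, in the spirit of~\cite{BM14} and of the common-information
approach~\cite{NMT13}. We show that an optimal plan never has to wait for a long
gap. The main construction is the one for Theorem~\ref{thm:private}. As
in~\cite{PR90}, private start signals force the players to exhibit a computation.
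By itself this proves nothing about approximation, because an error at depth~$j$
of the computation is caught only with probability exponentially small in~$j$. We
therefore make the players keep an account, written in a large base $K$, to which
a computation of depth $j$ contributes only $K^{-j}$. Honest players can repeat
their computation as often as they need. Dishonest players must repeat their
error so often that they are caught.

\section{Stochastic coordination games}

We follow the notation of~\cite{BM14}, with two changes: Nature moves at random,
and signals are attached to moves, as is usual for Dec-POMDPs. The \emph{grand
coalition} is $N=\{1,\dots,n\}$. Player~$i$ has finite sets $A^i$ of
\emph{actions} and $B^i$ of \emph{signals}, and $A$ and $B$ denote the sets of
profiles. A \emph{game structure} $G$ consists of a finite set $V$ of states, an
initial state $v_0$, and a rational probability distribution $\Delta(v,a)$ on
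$V\times B$ for each $v\in V$ and $a\in A$. A state that has positive probability
under $\Delta(v,a)$ is a \emph{successor} of $(v,a)$.

At time $t=0,1,\dots$ the players choose a profile $a_t$. Then $(v_{t+1},b_{t+1})$
is drawn from $\Delta(v_t,a_t)$, and Player~$i$ receives $b^i_{t+1}$. A
\emph{strategy} is a map $s^i:(B^i)^*\to A^i$, so $a^i_t=s^i(b^i_1\dots b^i_t)$.
Randomised strategies, even with shared coins, are mixtures of such strategy
profiles and achieve nothing more. Once the whole history up to time $t$ is
fixed, the future behaviour of the players is again described by a strategy
profile, now for the initial state $v_t$. We call it the \emph{residual} profile.

A \emph{game} is a game structure with a common payoff function on plays, of one
of three kinds. A \emph{reachability} payoff is $1$ if the play visits a target
set $F\subseteq V$, and $0$ otherwise. A \emph{parity} payoff is $1$ if the least
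priority among the states visited infinitely often is even, and $0$ otherwise. A
\emph{mean payoff} is the lower limit of the averages of rational rewards
$g(v_t,a_t)\in[0,1]$. Targets, priorities and rewards need not be observable. The
\emph{value} $\val(G)$ is the supremum of the expected payoff over all profiles,
and a profile that attains it is \emph{optimal}. Values are \emph{computable} on a
class of games if an algorithm, given a game of the class and a rational
$\eps>0$, returns the value up to an error of $\eps$.

\subsection{Disclosure schemes}

A \emph{disclosure scheme} $\calS$ gives each player a finite set of \emph{tags},
some of which are called \emph{informed}, and specifies a rational distribution
on tag profiles. We consider only tags and tag profiles of positive probability,
and we write $\mu$ for the least probability of a profile. At each time $t\ge1$ a
tag profile is drawn, independently of everything else, and each player sees his
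own tag. In the structure $G[\calS]$, the players with an informed tag also see
$v_t$. In $G[\calS]^*$, they see the entire history: all states and signals up to
time $t$, and all actions and tags before time $t$. The structure $G[\calS]$ is
finite, whereas $G[\calS]^*$ has unbounded signals. Since information can be
ignored,
\[
\val(G)\le\val(G[\calS])\le\val(G[\calS]^*).
\]

Two tag profiles are \emph{adjacent} if some player has the same tag in both. A
property of the tags is common knowledge when it holds throughout the connected
component of the profile drawn. We call the scheme
\begin{enumerate}
\item[$\bullet$] \emph{evident}, if some component consists of profiles in which
all players are informed;
\item[$\bullet$] \emph{deniable}, if every component contains a \emph{blackout},
that is, a profile in which nobody is informed.
\end{enumerate}

For example, informing everybody with probability $p>0$, and nobody otherwise, is
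evident. Informing each of $n\ge2$ players independently with probability $p<1$
is deniable. For an example in the style of the electronic mail
game~\cite{Rub89}, draw $x$ uniformly from $\{0,\dots,2m\}$, give two players the
tags $\lfloor x/2\rfloor$ and $\lceil x/2\rceil$, and let all tags except $0$ be
informed. This scheme is deniable. Yet the current state is mutual knowledge of
order $k$ whenever $x>k$, which for large $m$ is nearly always.

\section{Public certainty}

To describe what is evident to everybody, we use the fictitious Player~$0$
of~\cite{BM14}. Consider the signal profiles that can occur in $G$, and connect two
of them if they agree for some player. Player~$0$ observes the connected component
of the current signal profile. Every actual player can infer this component from
his own signal. A component \emph{announces} the state $w$ if all moves that emit
one of its profiles lead to $w$.

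We say that $G$ has \emph{public certainty} if, for every successor $w$ of every
pair $(v,a)$, there is a positive probability under $\Delta(v,a)$ that $w$ is
announced. Let $\rho$ be the least of these probabilities. For one player, this is
the strongly revealing condition of~\cite{BFGHPV25}. If $\calS$ is evident, then
$G[\calS]$ has public certainty for every $G$.

It would not be enough to ask that announcements recur almost surely
(compare~\cite{BFGHPV25}). Indeed, let a blind player feed a word to a
probabilistic automaton whose run is visibly restarted with probability $1/2$ in
each round. The value is still the supremum of the acceptance probabilities.

\subsection{Stopping at announcements}

Fix a structure $G$ with public certainty. Let $X_0$ be the initial state and let
$X_1,X_2,\dots$ be the successively announced states. The part of the play between
two of them is an \emph{episode}. Whatever the players do, an episode lasts more
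than $d$ rounds with probability at most $(1-\rho)^d$.

For $u:V\to\mathbb{R}$, let $u(v,a)$ be the maximum of $\Ex[u(X_1)]$ over the
profiles that start at $v$ with the action profile $a$. The maximum exists: the
profiles form a compact product space, and the expectation is continuous by the
tail bound above. By considering residual profiles, we see that
\begin{equation}\label{eq:residual}
\Ex[\,u(X_1)\mid\text{history up to time }t\,]\le u(v_t,a_t)
\quad\text{if no announcement occurred at times }1,\dots,t.
\end{equation}
Call $u$ \emph{excessive} if $u(v,a)\le u(v)$ for all $v$ and $a$. In that case
$u(X_k)$ is a supermartingale under every profile. For $r:V\to[0,1]$, the
pointwise infimum $\hat r$ of all excessive functions above $r$ is again
excessive, and it takes values in $[0,1]$. The map $r\mapsto\hat r$ is monotone.
It is also $1$-Lipschitz for the maximum norm, as adding a constant preserves
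excessiveness.

A \emph{plan} consists of a set $Z\subseteq V$ and a profile $s_v$ for each
$v\notin Z$. At the start, and after each announcement, the players look at the
known state $v$. If $v\in Z$, they stop and collect $r(v)$. Otherwise they forget
the past and start $s_v$. If they never stop, they collect $0$. By the
supermartingale property, no plan yields more than $\hat r(v_0)$.

\begin{lemma}\label{lem:plan}
For every $r:V\to[0,1]$, some plan yields $\hat r(v_0)$ and stops after at most
$|V|\rho^{-|V|}$ episodes in expectation. For rational $r$, the number
$\hat r(v_0)$ can be computed to any precision from $G$ and $r$.
\end{lemma}

\begin{proof}
Put $u=\hat r$ and $Z=\{v\mid u(v)=r(v)\}$. Call $a$ \emph{tight} at $v$ if
$u(v,a)=u(v)$, and in that case draw an edge from $v$ to each successor of
$(v,a)$. We claim that $Z$ can be reached from every state along these edges.

Suppose not. Let $Y\neq\emptyset$ be the set of states from which $Z$ cannot be
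reached, let $M$ be the maximum of $u$ on $Y$, and let $W\subseteq Y$ be the set
where it is attained. If $a$ is tight at $v\in W$, then all successors of $(v,a)$
lie in $Y$. By~\eqref{eq:residual} with $t=1$ and excessiveness, $M=u(v,a)$ is at
most the expected value of $u$ at the successor. Hence all successors lie in $W$.

Choose $\eta>0$ such that, for all $v\in W$, we have $r(v)\le M-\eta$, and
$u(v,a)\le M-\eta$ whenever $a$ is not tight at $v$. Let $u'$ be equal to $M-\eta$
on $W$ and to $u$ elsewhere. Then $r\le u'\le u$, and $u'(v,a)\le u'(v)$ for
$v\notin W$. Now start any profile in $W$, and wait until an announcement occurs
or an action profile is chosen that is not tight. Up to that moment the state
stays in $W$. If the announcement comes first, then $u'(X_1)=M-\eta$. Otherwise,
by~\eqref{eq:residual}, the conditional expectation of $u'(X_1)\le u(X_1)$ is at
most $M-\eta$. So $u'$ is excessive, contrary to the minimality of $u$. This
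proves the claim.

For $v\notin Z$, choose a tight $a$ with a successor closer to $Z$, and let $s_v$
attain $u(v,a)$. That successor is announced at once with probability at least
$\rho$. So from any state the plan stops within $|V|$ episodes with probability at
least $\rho^{|V|}$, which gives the bound on the number of episodes. Until the
plan stops, $u(X_k)$ is a bounded martingale, and $u=r$ on $Z$. Hence the plan
yields $u(v_0)$.

Finally, truncate plans by awarding $0$ as soon as an episode exceeds $d$ rounds.
This costs our plan at most $|V|\rho^{-|V|}(1-\rho)^d$. There are finitely many
truncated plans, and the yield of each is obtained by solving a finite rational
Markov chain. The best yield approximates $u(v_0)$ within the stated cost.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $f$ be a measurable payoff with values in $[0,1]$ that does not depend on
finite prefixes of the play. Suppose that $r:V\to[0,1]$ satisfies the following.
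\begin{enumerate}
\item[(a)] From each initial state $v$, some profile has expected payoff at least
$r(v)$.
\item[(b)] Under every profile, almost surely $f\le r(v)$ for some state $v$ that
is announced infinitely often.
\end{enumerate}
Then the value is $\hat r(v_0)$, and an optimal profile exists.
\end{lemma}

\begin{proof}
The players obtain at least $\hat r(v_0)$ by following the plan of
Lemma~\ref{lem:plan} and switching to the profile from~(a) when it stops.
Conversely, under any profile the bounded supermartingale $\hat r(X_k)$ converges
almost surely, and by~(b) its limit is at least $f$. So $\Ex[f]\le\hat r(v_0)$.
\end{proof}

\begin{theorem}\label{thm:public}
Reachability games with public certainty, for any number of players, have optimal
profiles and computable values.
\end{theorem}

\begin{proof}
Replace the moves out of each target state by a loop that sends all players a
fresh signal naming that state. This preserves public certainty and the
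probability of reaching $F$, which now equals the probability of visiting $F$
infinitely often. Apply Lemmas~\ref{lem:plan} and~\ref{lem:transfer} to the
indicator function $r$ of $F$.
\end{proof}

The truncation depth $d$ is polynomial in $|V|$, $1/\rho$ and $\log(1/\eps)$. So if
$\lceil1/\rho\rceil$ is given in unary, an $\eps$-optimal truncated plan can be
guessed and evaluated in exponential time. For comparison, exact planning with a
short finite horizon is \textsc{NExpTime}-complete~\cite{BGIZ02}.

\subsection{Parity and mean-payoff objectives}

We adapt the end components of Markov decision processes~\cite{dA97}. For
$D\subseteq V\times A$, a profile started at a given state is
\emph{$(D,m)$-safe} if $(v_t,a_t)\in D$ for all $t<m$ with probability one. It is
\emph{$D$-safe} if this holds for all $m$. The \emph{states of $D$} are the first
components of its pairs. A nonempty set $D$ is an \emph{$m$-component} if its
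states are strongly connected by the moves from pairs in $D$, and for each
$(v,a)\in D$ some $(D,m)$-safe profile starts at $v$ with $a$. It is an \emph{end
component} if it is an $m$-component for all $m$. By compactness, each pair of an
end component $D$ starts a $D$-safe profile.

\begin{lemma}\label{lem:end}
Under every profile, the set $D$ of pairs $(v_t,a_t)$ that occur infinitely often
almost surely has the following properties. It is an end component, each of its
states is announced infinitely often, and for each $m$ the residual profile is
$(D,m)$-safe at all but finitely many times.
\end{lemma}

\begin{proof}
Fix a set $D'$ and a number $m$. A profile that is not $(D',m)$-safe uses a pair
outside $D'$ within $m$ rounds with probability at least $\pi^m$, where $\pi$ is
the least positive transition probability. By the conditional Borel--Cantelli
lemma, almost every play with infinitely many such residual profiles uses pairs
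outside $D'$ infinitely often. This gives the last property. Hence each pair of
$D$ starts a $(D,m)$-safe profile, for every $m$. The tail of the play shows that
$D$ is strongly connected. Each state of $D$ is a successor of a pair in $D$, so
it is announced infinitely often, again by the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{thm:limit}
Parity and mean-payoff games with public certainty have optimal profiles, and one
can compute a sequence of upper bounds that converges to the value. However,
already for two players, it is undecidable whether the value is $1$ or $0$.
\end{theorem}

\begin{proof}
From a known state of an end component $D$, the players can bring about an
announcement of any given state $w$ of $D$, in bounded expected time and without
leaving $D$. To do so, they start after each announcement a $D$-safe profile whose
first action profile lies on a shortest nonempty path to $w$.

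For parity, let $r(v)=1$ if $v$ is a state of an end component whose least
priority is even, and $r(v)=0$ otherwise. Condition~(a) of
Lemma~\ref{lem:transfer} holds because the players can steer to a state of that
priority over and over. Condition~(b) follows from Lemma~\ref{lem:end}.

For mean payoff, let $\gamma_{k,m}(D)$ be the largest expected average reward over
the first $k$ rounds that a $(D,m)$-safe profile obtains from a state of $D$.
Define $\gamma_k(D)$ likewise with $D$-safe profiles. If $D$ is an end component,
compactness gives $\gamma_{k,m}(D)=\gamma_k(D)$ for all large $m$. Put
$\gamma(D)=\inf_k\gamma_k(D)$. Let $r(v)$ be the largest $\gamma(D)$ over the end
components that have $v$ as a state, or $0$ if there is none.

To verify~(a), fix such a $D$ and play in phases $k=1,2,\dots$. In phase $k$, steer
to a state where $\gamma_k(D)$ is attained, follow the corresponding profile for
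$k$ rounds, and continue it until the next announcement. The reward from these $k$
rounds has conditional mean at least $k\gamma(D)$ and variance at most $k^2$. The
number of other rounds in the phase has bounded conditional mean. By the strong
law for martingales and Kronecker's lemma, the first $k$ phases almost surely take
$k^2/2+o(k^2)$ rounds and earn at least $\gamma(D)k^2/2-o(k^2)$. So the mean
payoff is at least $\gamma(D)$.

To verify~(b), cut the play into blocks of $k$ rounds, and let $D$ be as in
Lemma~\ref{lem:end}. In all but finitely many blocks, the conditional expectation
of the average reward is at most $\gamma_k(D)$. By the strong law for bounded
martingale differences, the mean payoff is almost surely at most $\gamma_k(D)$.
This holds for all $k$, which gives~(b).

For the upper bounds, define $r_m$ like $r$, but with $m$-components in place of
end components and $\min_{k\le m}\gamma_{k,m}$ in place of $\gamma$. The functions
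$r_m$ are rational and computable, and they decrease to $r$. Hence $\hat r_m(v_0)$
decreases to the value, and by Lemma~\ref{lem:plan} we can approximate it from
above within $1/m$.

For the last claim, recall that it is undecidable whether two players can avoid a
losing sink on all plays of a finite game against an adversarial
Nature~\cite{Sch14}. Given such a game, let Nature act as follows outside the sink.
With probability $1/2$ she returns to $v_0$ and signals this to both players.
Otherwise she picks one of her moves uniformly. Add the scheme that informs both
players with probability $1/2$ and neither otherwise. A profile that avoids the
sink in the original game still does so if it is restarted at each return. If there
is none, then by compactness there is an $m$ such that every profile of the
original game can reach the sink within $m$ rounds. After each return, the next
$m$ rounds pass without returns or disclosures with probability at least $4^{-m}$.
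The chance of reaching the sink is therefore bounded below after each return, and
the sink is reached almost surely. Avoiding a sink can be expressed both as a
parity and as a mean payoff.
\end{proof}

In particular, value $1$ implies almost-sure winning. For parity games, the only
obstacle to computing the value is to identify the end components, which amounts to
solving finitely many safety games without probabilities. If the signal of each
Player~$i$ determines that of Player~$i+1$, these games are
decidable~\cite{PR90,BMB18}. So parity values are computable for hierarchical games
with public certainty.

\section{Private certainty}

We now turn to schemes that may inform the players very often, but never make it
common knowledge that all of them were informed.

\subsection{Disclosing the entire history}

\begin{theorem}\label{thm:private}
Fix $n\ge2$, a deniable scheme $\calS$ for $n$ players, and a rational
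$\eps\in(0,1)$. No algorithm distinguishes the reachability games $G$ with
$\val(G)=1$ from those with $\val(G[\calS]^*)\le\eps$. This holds even if the
signals of $G$ are functions of the state.
\end{theorem}

Our argument is a reduction from the emptiness problem for \emph{trellis
automata}. Such an automaton $\calA$ has a finite set $Y$ of states, input letters
$\Sigma\subseteq Y$, accepting states $Y_+\subseteq Y$, and a function
$f:Y\times Y\to Y$. It evaluates nonempty words by $[\sigma]=\sigma$ and
$[\sigma w\sigma']=f([\sigma w],[w\sigma'])$, and it accepts $w$ if $[w]\in Y_+$.
Emptiness is undecidable~\cite{CGS84,CGS86}: these automata effectively recognise
all linear context-free languages without the empty word and are closed under
intersection, so they can express Post's correspondence problem.

Fix $\calA$, and put
\[
\lambda=2^{-n}\mu,\qquad K=\lceil2/\lambda\rceil,\qquad
L=\lceil227/(\lambda^3\eps)\rceil .
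\]

\paragraph{Diagrams.}
A \emph{symbol} is a tuple $(y,\bar y,x,\bar x,c,h)$. It consists of states
$y,\bar y\in Y$, digits $x,\bar x\in\{0,\dots,K-1\}$, a \emph{carry}
$c\in\{0,1\}$ and a \emph{deposit} $h\in\{0,1\}$, where $h=1$ is allowed only if
$y\in Y_+$. A \emph{diagram} assigns a symbol to each \emph{cell} $(t,j)$ with
$0\le j\le t$. We think of $t$ as time and of $j$ as depth, and we write $y(t,j)$,
$x(t,j)$, and so on, for the components. The \emph{rules at $(t,j)$} are the
following.
\begin{enumerate}
\item[(R1)] If $j<t$, then $y(t,j+1)=f\bigl(\bar y(t,j+1),\,y(t,j)\bigr)$ and
\[
x(t,j)+K\,c(t,j)=\bar x(t,j+1)+c(t,j+1)+h(t,j).
\]
\item[(R2)] If $j>0$, then $\bar y(t,j)=y(t-1,j-1)$ and $\bar x(t,j)=x(t-1,j-1)$.
\item[(R3)] If $j=0$, then $y(t,j)\in\Sigma$. If $j=t$, then $x(t,j)=c(t,j)=0$.
\end{enumerate}
If all rules hold, then $y(t,j)$ is the evaluation of the word
$y(t-j,0)\dots y(t,0)$. The digits describe an account with balance
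$\Phi(t)=\sum_jK^{-j}x(t,j)\in[0,K]$, to which an accepted word of length $j+1$
may contribute $K^{-j}$.

In an arbitrary diagram, define the \emph{surplus} of a cell as
\[
\delta(t,j)=x(t,j)+K\,c(t,j)-x(t-1,j)-c(t,j+1),
\]
where terms outside the diagram count as $0$. Note that $\delta(t,j)\le2K$. If
the rules hold at $(t,j)$ and $(t,j+1)$, then $\delta(t,j)=h(t,j)$. If they hold
at $(t,t)$, then $\delta(t,t)=0$. In any diagram the following sum telescopes, for
every $T\ge0$:
\begin{equation}\label{eq:account}
\sum_{t\le T}\sum_{j\le t}K^{-j}\delta(t,j)=\Phi(T)+K\sum_{t\le T}c(t,0).
\end{equation}

\paragraph{The game.}
The actions of each player are the symbols. At each time $t\ge1$, each player is
\emph{pinged} with probability $1/2$, independently of everything else. His signal
tells him only whether he was pinged. All players count as pinged at time $0$. The
\emph{age} of a player is the time elapsed since his last ping. A player of age
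$j$ at time $t$ is meant to play the content of cell $(t,j)$. A referee performs
the following checks on $a_t$.
\begin{enumerate}
\item[(C0)] If all players have the same age, they play the same symbol.
\item[(C1)] If Player~1 has age $j$ and Player~2 has age $j+1$, their symbols
satisfy (R1) as the contents of $(t,j)$ and $(t,j+1)$.
\item[(C2)] If Player~1 has age $j>0$, his previous and present symbols satisfy
(R2) as the contents of $(t-1,j-1)$ and $(t,j)$.
\item[(C3)] If Player~1 has age $j$, his symbol satisfies (R3) as the content of
$(t,j)$.
\end{enumerate}
If a check fails, the game is lost. Otherwise, if all players have age $0$ and
their symbol has carry $1$, they score a point. The target is reached with the
$L$-th point. Let $\vartheta\le\infty$ be the time $t$ at which $a_t$ loses the game
or scores the $L$-th point. The pings continue after $\vartheta$, but the outcome no
longer changes.

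The referee needs to remember only the current pings, which players have equal
ages, whether the age of Player~2 exceeds that of Player~1 by one, whether Player~1
has been pinged after time $0$, the previous action of Player~1, the score, and the
outcome. These data range over a finite set and can be updated from the actions
and the new pings. They are the states of $G$.

\begin{lemma}\label{lem:complete}
If $\calA$ accepts some word, then $\val(G)=1$.
\end{lemma}

\begin{proof}
Let $w$ be accepted. Write $www\dots$ into the entries $y(t,0)$, and compute the
other entries $y(t,j)$ by the rules. Put $h(t,j)=1$ exactly if $j<t$ and
$y(t,j)\in Y_+$. The rules then determine the digits and carries, row by row and
from $j=t$ down to $j=0$. This is possible because the right-hand side of the
equation for the digits is at most $K+1<2K$. There are infinitely many deposits at
depth $|w|-1$, so the left-hand side of~\eqref{eq:account} is unbounded. Hence
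$c(t,0)=1$ for infinitely many $t$.

Players who follow this diagram pass all checks. Almost surely they are all pinged
at infinitely many of these times $t$, and so they reach the target.
\end{proof}

For the converse, fix an arbitrary strategy profile in $G[\calS]^*$. The
\emph{draw} at time $k\ge1$ consists of the pings and the tags at that time. The
draws up to time $t$ determine the play up to and including $a_t$. From now on, we
condition on the whole sequence of components to which the tag profiles belong.
The draws remain independent, and each possible draw has probability at least
$\lambda$. Fix a blackout $o_k$ in the component of time $k$.

We associate a diagram $Z$ with each play. For a cell $(t,j)$, put $s=t-j$. Keep
the actual draws before time $s$. From time $s$ on, use the tags $o_k$, ping
everybody at time $s$, and ping nobody afterwards. (There is no draw at time $0$.)
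Let $Z(t,j)$ be the symbol that Player~1 would then play at time $t$.

Put $t^-=\max(t-j-2,0)$. We call the cell $(t,j)$ \emph{risky} if the actual draws
up to time $t^-$ have a possible continuation in which $\vartheta\le t$.

\begin{lemma}\label{lem:rules}
If $(t,j)$ is not risky, then $Z$ satisfies the rules at $(t,j)$. If, in addition,
$j=0$ and all players are actually pinged at time $t$, then they actually play
$Z(t,0)$.
\end{lemma}

\begin{proof}
Let $s=t-j$, and consider the continuations up to time $t$ of the actual draws up
to time $t^-$. In all of them, all checks are passed. Let $s'\in\{s-1,s\}$ be
nonnegative. Call a continuation \emph{$s'$-synchronous} if the last ping of every
player occurs at time $s'$. In such a continuation all players choose the same
symbol at time $t$, by~(C0). We claim that this symbol is the same in all
$s'$-synchronous continuations. It is certainly the same in two of them that some
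player cannot tell apart.

We first remove the disclosures, by the chain argument familiar from the
coordinated attack problem~\cite{HM90}. Suppose that the tags at all times after
$k$ are the chosen blackouts, where $t^-<k\le t$. Replace the tag profile at time
$k$ by an adjacent one, in which Player~$i$ has the same tag. Player~$i$ does not
notice the change. What he may be told at time $k$ does not depend on the other
tags at that time, and afterwards he sees only his own pings and tags. By a chain
of such replacements we can turn the tag profile at time $k$ into $o_k$. Doing this
for $k=t,t-1,\dots,t^-+1$, we arrive at a continuation with the same pings and the
same symbol, in which all tag profiles are the chosen blackouts. Call such a
continuation \emph{dark}.

In a dark continuation, the action of a player depends only on his own pings.
Given two dark $s'$-synchronous continuations, take the pings of Player~1 from the
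first and those of the other players from the second. The result is again
$s'$-synchronous. As $n\ge2$, its symbol equals both of the original symbols. This
proves the claim.

By the definition of $Z$, the symbol is $Z(t,j)$ for $s'=s$ and $Z(t,j+1)$ for
$s'=s-1$. The last assertion of the lemma follows, since in that case the actual
play is $s$-synchronous. For (R1), take a dark continuation in which Player~1 is
last pinged at time $s$ and Player~2 at time $s-1$. Each of the two acts as he
would if everybody had received his pings. So they play $Z(t,j)$ and $Z(t,j+1)$,
and (C1) applies. Finally, consider the continuation that defines $Z(t,j)$. If
$j>0$, then Player~1 plays $Z(t-1,j-1)$ in it at time $t-1$. The checks (C2) and
(C3) in this continuation give (R2) and (R3).
\end{proof}

Let $R_j$ be the number of risky cells $(t,j)$ with $t\le\vartheta$. Since the game
can end only once, this number cannot be large on average.

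\begin{lemma}\label{lem:risk}
For every $j\ge0$, we have $\Ex[R_j]\le(j+3)\,\lambda^{-j-2}$.
\end{lemma}

\begin{proof}
The event that $(t,j)$ is risky and $\vartheta\ge t^-$ is determined by the draws
up to time $t^-$. On this event, one particular sequence of at most $j+2$ further
draws leads to $t^-\le\vartheta\le t$. Therefore
\[
\Pr[(t,j)\text{ is risky and }t\le\vartheta]
\le\lambda^{-j-2}\,\Pr[t-j-2\le\vartheta\le t].
\]
Sum over $t$. Each value of $\vartheta$ is counted at most $j+3$ times on the right.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\calA$ accepts no word, then $\val(G[\calS]^*)\le\eps$.
\end{lemma}

\begin{proof}
Consider a cell $(t,j)$ of $Z$, and suppose that no cell $(t',j')$ with
$t-j\le t'\le t$ and $j'\le j+1$ is risky. By Lemma~\ref{lem:rules}, the rules hold
at all these cells. Then $y(t,j)$ is the evaluation of the input word
$y(t-j,0)\dots y(t,0)$. It is not accepting, so $h(t,j)=0$, and hence
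$\delta(t,j)=0$.

Consequently, there are at most $(j+1)(R_0+\dots+R_{j+1})$ times $t\le\vartheta$
with $\delta(t,j)\neq0$. Using~\eqref{eq:account} together with $\Phi\ge0$ and
$\delta\le2K$, we obtain
\[
\sum_{t\le\vartheta}c(t,0)\le2\sum_{j\ge0}K^{-j}(j+1)(R_0+\dots+R_{j+1}).
\]
If a point is scored at time $t$, then by Lemma~\ref{lem:rules} either $(t,0)$ is
risky or $c(t,0)=1$. By Lemma~\ref{lem:risk}, and as $K\lambda\ge2$, the expected
score is at most
\[
3\lambda^{-2}+2\lambda^{-3}\sum_{j\ge0}2^{-j}(j+1)(j+2)(j+4)
=3\lambda^{-2}+224\lambda^{-3}\le227\lambda^{-3}.
\]
By Markov's inequality, the score reaches $L$ with probability at most $\eps$. This
holds for every sequence of components, and therefore also without conditioning.
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:private}.

\subsection{Disclosing the state}

Between the evident and the deniable schemes lie those under which some player is
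commonly known to be informed, or the players are informed in turn, for example.
When the state alone is disclosed, we can classify all of them.

\begin{theorem}\label{thm:dichotomy}
Fix $n\ge2$ and a disclosure scheme $\calS$ for $n$ players. The values of the
reachability games $G[\calS]$ are computable if, and only if, $\calS$ is evident.
\end{theorem}

For evident schemes this follows from Theorem~\ref{thm:public}. Assume from now on
that $\calS$ is not evident. We reduce from the following problem, which is
undecidable for every fixed rational $\eta\in(0,1/2)$~\cite{CL89,MHC03}. Given a
probabilistic finite automaton $\calP$, distinguish the case that some word is
accepted with probability greater than $1-\eta$ from the case that every word is
accepted with probability at most $\eta$. The idea is to keep the state of $\calP$
out of the game state. We split it among the players and protect the shares by
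one-time signatures, like the check vectors of Rabin and Ben-Or~\cite{RB89}. As the
players would gladly help each other to cheat, the keys must be signed in turn.

An uninformed tag has \emph{rank} $0$. A tag of Player~$i$ has rank at most $k+1$ if
it occurs in a profile together with a tag of rank at most $k$ of another player.
Every component contains a profile with an uninformed tag, so all tags have finite
rank. Let $R$ be the largest rank.

A \emph{key} for messages in $\mathbb{F}_2^m$ is a pair
$(\alpha,\beta)\in\mathbb{F}_2^m\times\mathbb{F}_2$, and the \emph{signature} of
$x$ under this key is $\alpha\cdot x+\beta$. Write the states of $\calP$ as bit
vectors. An \emph{encoding} of a state $q$ is drawn as follows. Choose \emph{shares}
$x^1_0,\dots,x^n_0$ uniformly, subject to having sum $q$. Then, for
$\ell=0,\dots,R$ in turn, choose an independent uniform key $\kappa^{ij}_\ell$ for
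the message $x^i_\ell$, for each $i\in N$ and each $j\in\{0\}\cup N$ with $j\neq i$.
For $j\in N$, let the next message $x^j_{\ell+1}$ be the list of the keys
$\kappa^{ij}_\ell$ with $i\neq j$. The game state is the list of the keys
$\kappa^{i0}_\ell$. The signal of Player~$i$ is his \emph{packet}. It contains the
messages $x^i_0,\dots,x^i_{R+1}$ and, for $\ell\le R$, the signatures of $x^i_\ell$
under all the keys $\kappa^{ij}_\ell$.

The game $G$ begins by drawing an encoding of the initial state of $\calP$. In each
later round, every player returns a packet of his choice, and Player~1 also chooses
a letter or \emph{stop}. All returned signatures of returned messages are checked,
against the key in the game state if $j=0$, and against the key returned by
Player~$j$ otherwise. If a check fails, the game is lost. Otherwise, let $q$ be the
sum of the returned shares. The game is also lost if $q$ is not a state of $\calP$.
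On \emph{stop}, it is won if $q$ is accepting and lost if not. On a letter, the next
state of $\calP$ is drawn, followed by a fresh encoding of it.

\begin{lemma}\label{lem:forge}
Put $C=n\,2^{R+2}/\mu$. Under any profile in $G[\calS]$, the probability that some
player ever returns an altered share while the game is running is at most $C$ times
the probability that a check fails.
\end{lemma}

\begin{proof}
Consider one encoding, and condition on the play before it and on the encoded
state. Let $\varphi$ be the probability that a check fails when the packets are
returned. Let $p(i,\tau,\ell)$ be the probability that Player~$i$ alters
$x^i_\ell$, given that his current tag is $\tau$. It does not change if we also
condition on the current tags of the others.

Suppose that $j\in N$, or that $j=0$ and $\tau$ is uninformed. Then the only part
of the view of Player~$i$ that depends on $\kappa^{ij}_\ell=(\alpha,\beta)$ is the
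signature $\alpha\cdot x^i_\ell+\beta$. So $\alpha$ is uniform given his view.
Hence, if he alters $x^i_\ell$, the signature he returns is wrong for the true key
with probability $1/2$.

We show by induction on $k$ that
$p(i,\tau,\ell)\le(2^{k+2}-2)\varphi/\mu$ if $\tau$ has rank $k$ and $\ell+k\le R$.
For $k=0$, the check against the game state gives
$\varphi\ge\mu\,p(i,\tau,\ell)/2$. For $k>0$, condition on a tag profile in which
Player~$i$ has $\tau$ and some Player~$j\neq i$ has a tag $\tau'$ of smaller rank.
If the signature returned by Player~$i$ is wrong for $\kappa^{ij}_\ell$, then a
check fails or Player~$j$ alters $x^j_{\ell+1}$. Thus
\[
p(i,\tau,\ell)/2\le\varphi/\mu+p(j,\tau',\ell+1),
\]
which completes the induction.

Taking $\ell=0$, a share of this encoding is altered with probability at most
$C\varphi$. Now sum over all rounds. A failed check ends the game, so the events
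that a check fails in a given round are disjoint.
\end{proof}

To conclude the proof of Theorem~\ref{thm:dichotomy}, put $\eta=1/(4C+4)$. If
$\calP$ accepts some word with probability greater than $1-\eta$, the players
return their packets unchanged and Player~1 spells out this word. So
$\val(G[\calS])>1-\eta$.

Suppose that $\calP$ accepts every word with probability at most $\eta$, and let a
profile win with probability $z$. Compare the game with an ideal process that
ignores the returned packets and always uses the true state of $\calP$. The two
agree until a share is altered or a check fails. The packet of Player~1 and the game
state are functions of his share and of the keys. As $n\ge2$, their joint
distribution does not depend on the encoded state. So in the ideal process the word
chosen by Player~1 is independent of the coin tosses of $\calP$, and it is accepted
with probability at most $\eta$. By Lemma~\ref{lem:forge}, $z\le\eta+C(1-z)$.
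Hence
\[
z\le1-\frac{1-\eta}{C+1}\le1-3\eta .
\]
An approximation of $\val(G[\calS])$ within $\eta/2$ would therefore distinguish
the two cases. This proves Theorem~\ref{thm:dichotomy}.

The last reduction uses that the private signals are not part of the disclosed
state. Theorem~\ref{thm:private} needs no such assumption, but it applies only to
deniable schemes. We leave open the classification of all schemes when the entire
history is disclosed.

\end{document}
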